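# In Large Federations, Byzantine-Resilient Learning from Validated Secure Sums Is Polynomially Equivalent to Robust Statistical Query Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize what a federator can learn from sums of short messages when a fraction $\alpha$ of the clients is Byzantine. The data are IID, messages are validated separately in each round, and computation is unrestricted. If each sum of $B$-bit messages covers $\tilde\Omega(B^2/\eta^2)$ clients, every resilient protocol can be simulated by a statistical query algorithm that tolerates contamination $\alpha-\eta$. Conversely, on a finite data space, every statistical query algorithm that tolerates contamination $\alpha$ yields a protocol that resists the same Byzantine fraction, with polynomial overhead, given polynomially many clients. As an application, for small fixed $\alpha$ and sums over sufficiently many clients, error of order $\alpha^{1-1/t}$ on a $d$-dimensional quadratic problem with sub-Gaussian gradients costs $d^{\Theta(t)}$ bits per client, up to a factor logarithmic in the number of clients.

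## 1 Introduction

Federated learning is expected to resist Byzantine clients, to use little communication, and to hide individual messages from the federator. Neto, Egger, Bakshi and Bitar [1] meet the first two requirements with CyBeR-0. Its clients send a few directional derivatives, and the federator takes their trimmed means. They leave open how resilience and compression interact with privacy, and suggest that short messages should combine well with secure computation.

The standard way to hide messages is secure aggregation [4], which reveals only their sum. It can be supplemented by a proof that each message is well formed [5, 6]. A quantized CyBeR-0 fits this model, because a trimmed mean is a function of a histogram. We ask: *which learning problems can be solved from sums of short messages in the presence of Byzantine clients?*

For large federations with IID data, we show that these are the problems that can be solved robustly with statistical queries (SQ). The equivalence concerns communication and not running time. It holds up to polynomial factors and an arbitrarily small loss in the Byzantine fraction.

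* **From sums to queries (Theorem 4.1).** For a constant loss in the Byzantine fraction, a sum of $B$-bit messages over $\tilde\Omega(B^2)$ clients is no more useful than queries with the precision of $O(B\log B)$ samples. This holds for every encoder and however many more clients take part. The nearly linear dependence on $B$ is optimal.
* **From queries to sums (Theorem 4.2).** A robust SQ algorithm assumes one fixed contaminated distribution, whereas Byzantine clients can claim different data in each round. On finite data spaces, and with polynomially many clients, this freedom costs only a polynomial factor.
* **The cost of order-optimal error (Theorem 4.4).** The benchmark in [1, 7] is an error nearly linear in the Byzantine fraction. No sum protocol with $m$ clients and $\mathrm{poly}(d,\log m)$ bits per client attains the dimension-free form of this benchmark when sums cover all clients. This holds already for a quadratic loss with one sub-Gaussian sample per client.

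All three requirements are needed for the reduction to SQ. Consider learning a parity of $d$ bits from one labeled example per client, with a small constant Byzantine fraction.

* If messages are visible, the clients send their examples.
* If messages may be long, the federator sums a full histogram.
* If nobody is Byzantine, each client speaks with probability $1/m$, and the sums isolate examples.

With all three requirements, Theorem 4.1 and the SQ lower bound for parities [10] rule out $\mathrm{poly}(d,\log m)$ bits.

## 2 Problem Setting

**Notation.** We write $P\psi=\mathbb E_{x\sim P}\,\psi(x)$. Inequalities between measures hold setwise. The natural logarithm is $\log$, and $\mathrm{Ent}$ is Shannon entropy in nats. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Federated Learning.** Each of $m$ clients holds a point $x_i\in\mathcal X$, which represents its whole local dataset. The points are drawn independently from an unknown distribution $P$ and are kept for the entire protocol. Clients also hold IID private coins $\omega_i$, independent of the data. A *task* is a family of distributions $P$ together with a set of acceptable outputs for each. For example, the acceptable outputs may be the models close to the minimizer $\mathbf w^*$ of $F(\mathbf w)=\mathbb E_P f(\mathbf w;x)$.

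**Definition 2.1 (Sum Protocol).** A $(B,R,m_0)$ sum protocol, with $B,R\ge1$, has at most $R$ rounds. In each round, the federator uses its coins and the earlier sums to announce:

* a cohort of at least $m_0$ clients;
* an abelian group $G$ with $|G|\le 2^B$;
* an encoder $\phi(x,\omega)\in G$.

An honest member $i$ of the cohort sends $\phi(x_i,\omega_i)$. The federator learns only the exact sum of the cohort's messages.

**Adversarial Model.** The adversary is omniscient, as in [1, 3], but its messages must pass validation.

**Definition 2.2 (Attack Model).** At most $\alpha m$ clients, selected before the data are drawn, are Byzantine. They know $P$ and the honest data and messages. In each round, each of them may send any element of the range of $\phi$. An attack is *blind* if it does not use the honest data or messages. A protocol is *$\alpha$-resilient with failure probability $\delta_0$* if, for every $P$ in the task and every attack, its output is acceptable with probability at least $1-\delta_0$.

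Membership in the range of $\phi$ is the strictest test on a single message that every honest input passes. The model excludes cryptographic commitments that bind a client across rounds. It also excludes secure computation of non-additive functions.

## 3 Robust Federated Learning from Sums

We describe a protocol that executes an arbitrary robust SQ algorithm.

**Definition 3.1 (Robust SQ Algorithm [10, 11]).** A query is a function $\psi:\mathcal X\to[0,1]$. Let $p=D\psi$. The oracle $\mathrm{STAT}(\tau)$ for a distribution $D$ returns any value within $\tau$ of $p$. The oracle $\mathrm{VSTAT}(N)$ returns any value within $\max\{1/N,\sqrt{p(1-p)/N}\}$ of $p$. Answers may depend on earlier queries. An algorithm is *$\alpha$-robust with failure probability $\delta_0$* if, for every $P$ in the task, every distribution $Q$, and every oracle for
$$D=(1-\alpha)P+\alpha Q,$$
its output is acceptable for $P$ with probability at least $1-\delta_0$.

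The two oracles are polynomially equivalent. A $\mathrm{STAT}(1/N)$ answer is valid for $\mathrm{VSTAT}(N)$, and a $\mathrm{VSTAT}(N)$ answer is valid for $\mathrm{STAT}(N^{-1/2})$.

Let $\mathcal X$ be finite, and let $\mathcal A$ make at most $q$ queries to $\mathrm{STAT}(\tau)$. Spending one sum on each query does not simulate $\mathcal A$. The adversary can shift each answer separately, so that no single $Q$ explains them all. Instead, the federator will run $\mathcal A$ by itself on a suitable reference distribution.

**Definition 3.2 (Reference Run).** For a distribution $\Lambda$ on $\mathcal X$, the *$\Lambda$-run* of $\mathcal A$ answers each query $\psi$ with $\Lambda\psi$ rounded down to a multiple of $\tau/8$. Let $\mathrm{dis}(\Lambda,D)$ be the probability, over the coins of $\mathcal A$, that this run makes a query with $|\Lambda\psi-D\psi|>\tau/2$. For a distribution $u$ on $\mathcal X$ and a prior $\pi$ over such distributions, define
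$$\mathrm{err}(\Lambda,u)=\inf_Q\mathrm{dis}\big(\Lambda,(1-\alpha)u+\alpha Q\big),\qquad \rho(\pi)=\inf_\Lambda\mathbb E_{u\sim\pi}\,\mathrm{err}(\Lambda,u).$$

---

**Algorithm 1**

**Input:** $\mathcal A$, $\alpha$ and $\delta$. Set
$$\varepsilon=\frac{\delta\tau}{2q},\quad \ell=1+\log|\mathcal X|,\quad k=\Big\lceil\frac{32\ell}{\varepsilon^2}\Big\rceil,\quad b=\Big\lceil\frac8\varepsilon\Big\rceil,\quad s=\Big\lceil\frac{C}{\varepsilon^2}\log\frac\ell\varepsilon\Big\rceil,\quad \theta=\frac{\delta}{s\ell}.$$

1. **Federator:** let $\mathcal U$ be the set of all empirical distributions of $s$ points of $\mathcal X$.
2. **Federator:** let $\pi$ maximize $\rho(\pi)+\theta\,\mathrm{Ent}(\pi)$ among priors on $\mathcal U$. If $\rho(\pi)\le\delta$, go to step 6.
3. **Federator:** broadcast the queries $\psi_1,\dots,\psi_k$ that Lemma A.3 gives for $\pi$.
4. **Each client $i$:** send $(\lfloor b\,\psi_j(x_i)\rfloor)_{j\le k}\in\mathbb Z_{mb+1}^k$.
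5. **Federator:** let $\mathbf a$ be the sum divided by $mb$. Keep exactly those $u\in\mathcal U$ for which some $Q$ satisfies $|a_j-((1-\alpha)u+\alpha Q)\psi_j|\le\varepsilon/4$ for all $j$. Abort if $\mathcal U$ is empty, and otherwise return to step 2.
6. **Federator:** draw $\Lambda$ at random so that $\mathbb E\,\mathrm{err}(\Lambda,u)\le3\delta$ for every $u\in\mathcal U$. Output the result of a $\Lambda$-run with fresh coins.

---

**Computation Procedure.** The set $\mathcal U$ holds candidates for the honest distribution. If no reference serves most candidates, then some batch of queries eliminates a noticeable fraction of them, whatever the Byzantine clients send. The entropy term in step 2 turns these eliminations into a bound on the number of rounds. Lemma A.4 proves this bound and shows that step 6 is feasible.

### 3.1 Properties of Algorithm 1

**Byzantine Resilience.** The protocol never assumes that a client is consistent between rounds. It also applies when $\alpha\ge1/2$, which is relevant for tasks that output a list.

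**Communication Efficiency.** A client sends $k$ counters per round. Each $\psi_j$ is a query of $\mathcal A$, so the federator can describe it by the coins of $\mathcal A$ and at most $q$ rounded answers.

**Computation.** The set $\mathcal U$ is exponentially large. We make no claim of computational efficiency.

## 4 Theoretical Analysis

### 4.1 From Sums to Queries

**Theorem 4.1 (Simulation by Queries).** Let $0<\eta\le\alpha<1$ and $\delta\in(0,1)$. Suppose that a task has an $\alpha$-resilient $(B,R,m_0)$ sum protocol with failure probability $\delta_0$, where
$$m_0\ge C\,\frac{B^2}{\eta^2}\log\frac{2BR}{\delta}.$$
Then it has an $(\alpha-\eta)$-robust SQ algorithm with failure probability $\delta_0+\delta$ that makes at most $CRB^2\log(2B)$ queries to
$$\mathrm{VSTAT}\big(C\eta^{-2}B\log(2B)\big).$$
If also $m_0\ge C\,(RB^2/(\eta\delta))^2$, it suffices that the protocol resists blind attacks.

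Appendix A.1 contains the proof. Every SQ lower bound thus becomes an unconditional communication lower bound for protocols with large cohorts.

The VSTAT parameter is optimal in $B$ up to logarithmic factors. To see this, let $P_{\mathbf z}$ be uniform on $\{(j,z_j):j\le k\}$ for $\mathbf z\in\{0,1\}^k$. The task is to output a string that agrees with $\mathbf z$ in at least $3k/4$ positions. With $\alpha=1/10$ and $m=k^3$, one histogram of $B=O(k\log k)$ bits suffices, because the adversary can overturn only a fraction $1/9+o(1)$ of the majorities.

On the other hand, for uniform $\mathbf z$, the value $P_{\mathbf z}\psi$ is an average of $k$ independent variables. By Bernstein's inequality, their means are valid $\mathrm{VSTAT}(ck/\log(2q))$ answers to all of $q$ queries with probability at least $0.9$. These answers do not depend on $\mathbf z$.

### 4.2 From Queries to Sums

**Theorem 4.2 (Simulation by Sums).** Let $\mathcal X$ be finite and $\alpha,\tau,\delta\in(0,1)$. Suppose that $\mathcal A$ is $\alpha$-robust with failure probability $\delta_0$ and makes at most $q$ queries to $\mathrm{STAT}(\tau)$. With $\varepsilon=\delta\tau/(2q)$ and $\ell=1+\log|\mathcal X|$, Algorithm 1 is a $(B,R,m)$ sum protocol with
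$$B\le \frac{C\ell}{\varepsilon^2}\log\frac m\varepsilon,\qquad R\le\frac{C\ell}{\delta\varepsilon^3}\log\frac\ell\varepsilon .$$
If $(1-\alpha)m\ge8\tau^{-2}\big(BR+\log(2q/\delta)\big)$, it is $\alpha$-resilient with failure probability $\delta_0+6\delta$.

Appendix A.2 contains the proof.

Consider tasks indexed by $d$, with $\log|\mathcal X|\le\mathrm{poly}(d)$, and a constant $\alpha\in(0,1)$. We use two notions, each required for every constant failure probability:

* The tasks are *SQ-solvable at level $\alpha$* if they have $\alpha$-robust algorithms with $q,1/\tau\le\mathrm{poly}(d)$.
* They are *sum-solvable at level $\alpha$* if, for all $m$ above some polynomial in $d$, they have $\alpha$-resilient $(B,R,m)$ protocols with $BR\le\mathrm{poly}(d,\log m)$.

**Corollary 4.3 (Characterization).** SQ-solvability at level $\alpha$ implies sum-solvability at level $\alpha$. Sum-solvability at level $\alpha$ implies SQ-solvability at every constant level $\alpha'<\alpha$.

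The first statement follows from Theorem 4.2. For the second, take $m$ to be a large enough polynomial in $d$ and apply Theorem 4.1 with $\eta=\alpha-\alpha'$.

### 4.3 The Cost of Order-Optimal Error

We return to the strongly convex setting of [1]. Let $U$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. In the *quadratic task*, $P$ is any distribution with $P\le2U$, each client holds one sample, and $f(\mathbf w;\mathbf x)=\frac12\|\mathbf w-\mathbf x\|_2^2$ on the ball of radius $3$. The gradient noise is sub-Gaussian, and hence sub-exponential, with an absolute constant in every direction.

**Theorem 4.4 (Error versus Communication).** Let $t\ge2$ be an integer.

**(a)** There are $c_t,\alpha_t>0$ such that the following holds for $0<\alpha\le\alpha_t$ and $d\ge d_0(t,\alpha)$. Suppose that a $(B,R,m_0)$ sum protocol with $m_0\ge d^{t/2}$ achieves $\|\hat{\mathbf w}-\mathbf w^*\|_2\le c_t\alpha^{1-1/t}$ on the quadratic task, with probability at least $2/3$, against a Byzantine fraction $\alpha$. Then $BR\ge d^{t/5}$.

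**(b)** Let $t$ be even, $0<\alpha\le1/200$, and $\mathcal X$ finite. Let $F$ be $L_F$-smooth and $\lambda$-strongly convex on $\mathbb R^d$, with minimizer $\mathbf w^*$ over a closed convex set $\mathcal W$. Assume that for some $\Gamma\ge\sigma>0$, all $\mathbf w\in\mathcal W$, all $x\in\mathcal X$ and all unit vectors $\mathbf v$,
$$\|\nabla f(\mathbf w;x)\|_2\le\Gamma,\qquad \mathbb E_P\langle\mathbf v,\nabla f(\mathbf w;x)-\nabla F(\mathbf w)\rangle^t\le\sigma^t .$$
Put $K=\big((d\Gamma/(\alpha\sigma))^t\,\ell L_F/\lambda\big)^C$. For every $m\ge K$, some $(B,R,m)$ sum protocol with $BR\le K\log m$ achieves $\|\hat{\mathbf w}-\mathbf w^*\|_2\le C\sigma\alpha^{1-1/t}/\lambda$, with probability at least $2/3$, against a Byzantine fraction $\alpha$.

Appendix A.3 contains the proof.

Part (b) covers the quadratic task once each client rounds its sample to a finite $\alpha$-net. Then $\ell=O(d\log(d/\alpha))$ and $\sigma=O(\sqrt t)$, so $(d/\alpha)^{O(t)}\log m$ bits suffice.

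A federator that reads individual messages attains error $O(\alpha\sqrt{\log(1/\alpha)})$ on this task with $O(d\log(d/\alpha))$ bits from each of $\mathrm{poly}(d/\alpha)$ clients [24]. With sums over all clients, no fixed polynomial in $d$ and $\log m$ gives error $\tilde O(\alpha+\sqrt{d/m})$ with a Byzantine term free of $d$ and $m$. This follows from part (a) by taking $t$ large, then $\alpha$ small, and then $m=d^t$ with $d\to\infty$.

## 5 Related Work

**Byzantine Resilience.** Statistical rates with visible messages are given in [7, 8], and zero-order methods in [1, 2]. Communication or local privacy constraints are known to amplify manipulation for particular estimation problems and non-interactive protocols [19, 20]. Rates under user-level differential privacy are studied in [21]. Our results concern arbitrary tasks and interactive protocols.

**Secure Aggregation.** Validated sums are implemented in [5, 6], and the geometric median is computed from secure averages in [9]. Egger and Bitar [3] combine zero-order estimation with secure computation of pairwise distances. That scheme is not additive, so Theorem 4.1 does not restrict it.

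**Statistical Queries.** The closest earlier theorems identify SQ learning with local differential privacy [12] and with learning from logarithmically many bits per sample [13]. In our model, a message may be much longer than a sample and carries no noise. Abbe et al. [14] show that averaged gradients have only SQ power when their precision is low, but can extract samples when it is high. Our sums are exact, and the adversary has to create the imprecision using valid messages.

**Poisoning Attacks.** Blanc et al. [17] show that seeing the sample does not help an adversary that corrupts the input of an SQ algorithm once. Farhadkhani et al. [18] relate gradient attacks to data poisoning for a class of personalized learning methods. Theorem 4.2 treats arbitrary SQ algorithms and a corruption that changes in every round.

**Techniques.** We use dissociated sets [27], the Kiefer–Wolfowitz theorem [25], and dyadic splitting of real-valued queries [16]. Reference distributions, multiplicative weights and minimax arguments appear in Feldman's characterization of SQ complexity [15]. On the SQ side, Theorem 4.4 adapts moment matching [22] and filtering [23]. Its new content is the transfer to communication.

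## 6 Conclusion

For large federations with IID data, finite data spaces and per-round validation, resilient learning from short sums has the same power as robust SQ learning. The equivalence holds up to polynomial factors and an arbitrarily small loss in the Byzantine fraction. Going beyond SQ requires leaving this model, for example through small cohorts, commitments across rounds, or non-additive secure computation. It remains open whether Algorithm 1 can be made computationally efficient, and whether cohorts of size nearly linear in $B$ suffice in Theorem 4.1.

## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

The first lemma replaces an arbitrary group by integer counters.

**Lemma A.1.** Let $A\subseteq G$ be nonempty, with $|G|\le2^B$. There are $r\le B$, elements $y_0,\dots,y_r\in A$, and a map $\mathbf c:A\to\{-1,0,1\}^r$ such that $\mathbf c(y_0)=\mathbf 0$, $\mathbf c(y_j)=\mathbf e_j$ for $j\ge1$, and
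$$y=y_0+\sum_{j=1}^r c_j(y)(y_j-y_0)\qquad\text{for all }y\in A .$$

*Proof.* Fix $y_0\in A$. Take a maximal family $y_1,\dots,y_r\in A$ such that the differences $y_j-y_0$ have distinct subset sums. Then $2^r\le|G|$. For any other $y\in A$, adding $y-y_0$ to these differences creates two equal subset sums. Exactly one of the two subsets contains $y-y_0$. Solving for it gives coefficients in $\{-1,0,1\}$. $\square$

The second lemma uses inexact queries to compute the *exact* mean of a slightly more contaminated distribution.

**Lemma A.2.** Let $A$ and $\mathbf c$ be as above, $k=r+1$, and $N\ge C\eta^{-2}k\log(2k)$. With at most $Ck^2\log(2k)$ queries to $\mathrm{VSTAT}(N)$ for a distribution $D$ on $A$, one can compute a vector $\bar{\mathbf c}$ such that
$$\bar{\mathbf c}=\mathbb E_{D'}\,\mathbf c\qquad\text{for some distribution }D'\ge(1-\eta/4)D\text{ on }A .$$

*Proof.* The vectors $\mathbf v(y)=(1,\mathbf c(y))$ span $\mathbb R^k$. The Kiefer–Wolfowitz theorem [25] gives a distribution $\mu$ on at most $k(k+1)/2$ points of $A$ such that $\Sigma=\mathbb E_\mu\mathbf v\mathbf v^\intercal$ is invertible and $\mathbf v(y)^\intercal\Sigma^{-1}\mathbf v(y)\le k$ for all $y\in A$. Define $g_a(y)=\mathbf v(a)^\intercal\Sigma^{-1}\mathbf v(y)$. For every $y\in A$,
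$$|g_a(y)|\le k,\qquad \mathbb E_{a\sim\mu}\,g_a(y)^2\le k,\qquad \mathbb E_{a\sim\mu}\,g_a(y)\mathbf v(a)=\mathbf v(y).\tag{1}$$
Put $h(a)=Dg_a$. We will compute an upper estimate $\hat h(a)\ge h(a)$ for each $a$ in the support of $\mu$.

Let $g^+$ and $g^-$ be the positive and negative parts of $g_a$, and let $J=\lceil\log_2k\rceil$. Query
$$\psi_0^\pm=g^\pm\,\mathbf 1\{g^\pm\le1\},\qquad \psi_j^\pm=2^{-j}g^\pm\,\mathbf 1\{2^{j-1}<g^\pm\le2^j\}\quad(1\le j\le J).$$
Pointwise, $g_a=\sum_j2^j(\psi_j^+-\psi_j^-)$ and $\sum_{j,\pm}4^j\psi_j^\pm\le1+2g_a^2$.

Suppose that a query with mean $p$ receives the answer $\hat p$. The set
$$I=\{p'\in[0,1]:|p'-\hat p|\le1/N+\sqrt{p'/N}\}$$
contains $p$. Since $\sqrt{p'/N}\le\sqrt{p/N}+|p'-p|/2+1/(2N)$, every $p'\in I$ satisfies $|p'-p|\le5/N+4\sqrt{p/N}$.

Form $\hat h(a)$ by substituting $\max I$ for each $D\psi_j^+$ and $\min I$ for each $D\psi_j^-$. By the Cauchy–Schwarz inequality,
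$$0\le\hat h(a)-h(a)\le\frac{40k}N+4\sqrt{\frac{2(J+1)(1+2Dg_a^2)}N}.$$
Averaging over $a$ and using (1) and Jensen's inequality gives
$$\zeta:=\mathbb E_\mu(\hat h-h)\le\frac{40k}N+4\sqrt{\frac{6(J+1)k}N}\le\frac\eta4 .$$

Set $D'=\big(D+(\hat h-h)\mu\big)/(1+\zeta)$. This is a probability distribution with $D'\ge(1-\eta/4)D$. The last identity in (1) gives $\mathbb E_D\mathbf v=\mathbb E_\mu[h\mathbf v]$, whose first coordinate reads $\mathbb E_\mu h=1$. Therefore
$$\mathbb E_{D'}\,\mathbf c=\mathbb E_\mu[\hat h\,\mathbf c]\big/\mathbb E_\mu\hat h .$$
The right-hand side is computable from the answers. $\square$

**The SQ algorithm.** Let $D=(1-\alpha+\eta)P+(\alpha-\eta)Q$, and fix an oracle for $D$. The algorithm runs the federator and supplies its sums as follows.

Suppose that the federator announces a cohort of size $M$ and an encoder $\phi$ with range $A$. Let $P_A$ and $D_A$ be the laws of $\phi(x,\omega)$ under $P$ and $D$. A query $\psi$ to $D_A$ is implemented by the query $x\mapsto\mathbb E_\omega\psi(\phi(x,\omega))$ to $D$, which has the same mean. Apply Lemmas A.1 and A.2 to obtain $\bar{\mathbf c}$, and put
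$$L=\Big\lfloor\frac{\eta M}{8B}\Big\rfloor,\qquad M'=M-2rL,\qquad z_j=\lfloor M'\bar c_j\rfloor .$$
Give the federator the sum
$$My_0+\sum_{j=1}^r(z_j+L)(y_j-y_0).\tag{2}$$
At the end, output what the federator outputs. The query bounds follow from Lemma A.2.

**An attack with the same transcript.** Choose $\lfloor\alpha m\rfloor$ Byzantine clients uniformly at random. The adversary knows $P$, $Q$ and the oracle, so it can compute $D'$ and $\mathbf z$ in each round. The simulated run is independent of the Byzantine set and of the clients' data and coins. We condition on this run and bound the failure probability in each of its rounds.

Let $H$ be the number of honest members of the cohort. By Hoeffding's inequality for sampling without replacement, $H\le(1-\alpha+\eta/2)M$ except with probability $e^{-\eta^2M/8}$. Moreover, $D'\ge(1-\alpha+3\eta/4)P_A$ and $M'\ge(1-\eta/4)M$. Hence $M'D'\ge HP_A$, and we can write
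$$M'D'=HP_A+(M'-H)Q'$$
for some distribution $Q'$ on $A$.

The cohort has $(M'-H)+2rL$ Byzantine members. Of these, $M'-H$ send independent draws from $Q'$. Let $\mathbf S$ be the sum of $\mathbf c$ over these messages and the honest ones. It is a sum of $M'$ independent vectors in $[-1,1]^r$ with mean $M'\bar{\mathbf c}$. The assumption on $m_0$ gives $L-1\ge\eta M/(16B)$. By Hoeffding's inequality,
$$\Pr\big[|S_j-z_j|>L\text{ for some }j\big]\le2B\exp\Big(-\frac{\eta^2M}{512B^2}\Big).$$

Outside this event, $n_j=z_j+L-S_j$ belongs to $\{0,\dots,2L\}$. Split the remaining Byzantine members into $r$ groups of size $2L$. In group $j$, exactly $n_j$ members send $y_j$ and the others send $y_0$. All messages are valid, and by Lemma A.1 their total is exactly (2).

A union bound over the rounds shows that the real and simulated runs coincide except with probability $\delta$. The protocol fails under this attack with probability at most $\delta_0$, which proves the first claim.

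**Blind attacks.** Modify the SQ algorithm by replacing $z_j+L$ in (2) with $z_j+n_j'$, where the $n_j'$ are fresh uniform elements of $\{0,\dots,2L\}$. Modify the attack by drawing each $n_j$ uniformly from the same set. This attack is blind.

Couple the two runs through $n_j=z_j+n_j'-S_j\bmod(2L+1)$. This is a valid coupling, because $n_j$ is uniform given the data, the past and $\mathbf S$. The sums agree unless the reduction modulo $2L+1$ changes a value. For each round and each $j$, this has probability at most
$$\frac{\mathbb E|S_j-z_j|}{2L+1}\le\frac{2\sqrt M}{\eta M/(8B)}=\frac{16B}{\eta\sqrt M}.$$
The runs therefore differ with probability at most $16RB^2/(\eta\sqrt{m_0})+Re^{-\eta^2m_0/8}\le\delta$. $\square$

### A.2 Proof of Theorem 4.2

**Lemma A.3.** If $\rho(\pi)>\delta$, there are queries $\psi_1,\dots,\psi_k$ of $\mathcal A$ such that, for every distribution $\Lambda$ and every family $(Q_u)_{u\in\mathcal U}$,
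$$\frac1k\sum_{j=1}^k\mathbb E_{u\sim\pi}|\Lambda\psi_j-D_u\psi_j|\ge\frac\varepsilon2,\qquad\text{where }D_u=(1-\alpha)u+\alpha Q_u .$$

*Proof.* Exponential weights on $\mathcal X$ has regret at most $\sqrt{2k\ell}$ over $k$ steps, for arbitrary losses in $[-1,1]$ [26]. Run one copy that produces distributions $\Lambda_j$, and one copy for each $u$ that produces distributions $Q_{j,u}$. Write $D_{j,u}=(1-\alpha)u+\alpha Q_{j,u}$.

At step $j$, we have $\mathbb E_u\,\mathrm{dis}(\Lambda_j,D_{j,u})>\delta$. The $\Lambda_j$-run does not depend on $u$. So, for some value of the coins, one of its $q$ queries has discrepancy above $\tau/2$ on a set of $\pi$-mass at least $\delta/q$. Call this query $\psi_j$. It satisfies $\mathbb E_u|\Lambda_j\psi_j-D_{j,u}\psi_j|\ge\varepsilon$.

Let $\chi_{j,u}$ be the sign of $\Lambda_j\psi_j-D_{j,u}\psi_j$. Give the first copy the loss $(\mathbb E_u\chi_{j,u})\psi_j$, and give copy $u$ the loss $-\chi_{j,u}\psi_j$. For any $\Lambda$ and $(Q_u)$, the regret bounds yield
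$$k\varepsilon\le\sum_j\mathbb E_u\,\chi_{j,u}(\Lambda_j\psi_j-D_{j,u}\psi_j)\le\sum_j\mathbb E_u\,\chi_{j,u}(\Lambda\psi_j-D_u\psi_j)+2\sqrt{2k\ell}.$$
By the choice of $k$, the last term is at most $k\varepsilon/2$. $\square$

**Lemma A.4.** Under every attack, Algorithm 1 uses at most $1+16/(\theta\varepsilon)$ rounds. Whenever step 6 is reached, the required distribution of $\Lambda$ exists.

*Proof.* Fix a round. By validation, every message encodes some point of $\mathcal X$. Let $\Lambda^\circ$ be the empirical distribution of these $m$ points. Then
$$|a_j-\Lambda^\circ\psi_j|\le1/b\le\varepsilon/8\qquad\text{for all }j.\tag{3}$$
Every surviving $u$ therefore has a $Q_u$ with $|\Lambda^\circ\psi_j-D_u\psi_j|\le3\varepsilon/8$ for all $j$. For an eliminated $u$, this discrepancy is at most $1$ for any $Q_u$. By Lemma A.3, the eliminated candidates have $\pi$-mass at least $\varepsilon/8$.

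Let $\Psi=\rho+\theta\,\mathrm{Ent}$. Since $|\mathcal U|\le|\mathcal X|^s$, we have $0\le\theta\,\mathrm{Ent}\le\delta$ and $0\le\Psi\le2$. The function $\rho$ is concave and Lipschitz, as an infimum of linear functions with coefficients in $[0,1]$. Entropy has infinite inward slope at the boundary of the simplex, so the maximizer $\pi$ has full support on $\mathcal U$.

For any prior $\pi'$ on $\mathcal U$, concavity of $\rho$ and optimality of $\pi$ along the segment to $\pi'$ give
$$\rho(\pi')-\rho(\pi)+\theta\langle\nabla\mathrm{Ent}(\pi),\pi'-\pi\rangle\le0 .$$
Equivalently, $\Psi(\pi')\le\Psi(\pi)-\theta\,\mathrm{KL}(\pi'\|\pi)$. If $\pi'$ is supported on the survivors, then $\mathrm{KL}(\pi'\|\pi)\ge-\log(1-\varepsilon/8)\ge\varepsilon/8$. Each round that does not abort thus lowers $\max\Psi$ by at least $\theta\varepsilon/8$. This proves the bound on the rounds.

If $\rho(\pi)\le\delta$, every prior $\pi'$ on $\mathcal U$ satisfies $\rho(\pi')\le\Psi(\pi')\le\Psi(\pi)\le2\delta$. By the minimax theorem, the closed convex hull of the vectors $(\mathrm{err}(\Lambda,u))_{u\in\mathcal U}$ contains a point with all coordinates at most $2\delta$. A finite mixture within $\delta$ of this point serves in step 6. $\square$

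The bounds on $B$ and $R$ follow from $|G|=(mb+1)^k$ and Lemma A.4. It remains to prove resilience.

Let $\hat P$ be the empirical distribution of the honest data. For the analysis only, draw $s$ independent points from $\hat P$ and let $u^*$ be their empirical distribution. Given $\hat P$, this draw is independent of the entire run. We exclude three events.

1. *Some query of step 3 or step 6 has $|u^*\psi-\hat P\psi|>\varepsilon/8$.* By Hoeffding's inequality and the choice of $s$, this has probability at most $2(Rk+q)e^{-s\varepsilon^2/32}\le\delta$. Outside this event, $u^*$ is never eliminated. Indeed, in each round $\Lambda^\circ=(1-\alpha)\hat P+\alpha Q$ for some $Q$, and by (3) this $Q$ passes the test of step 5.

2. *Some query of step 6 has $|\hat P\psi-P\psi|>\tau/4$.* Given all the federator's coins, these queries are determined by the sequence of sums, which takes at most $2^{BR}$ values. The probability is therefore at most $2q\,2^{BR}e^{-(1-\alpha)m\tau^2/8}\le\delta$.

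3. *The candidate $u^*$ survives, and some query of step 6 has $|\Lambda\psi-((1-\alpha)u^*+\alpha Q^*)\psi|>\tau/2$.* Here $Q^*$ is chosen as a function of $(\Lambda,u^*)$ to attain $\mathrm{err}(\Lambda,u^*)$ within $\delta$. By step 6, this event has probability at most $4\delta$.

Set $D=(1-\alpha)P+\alpha Q^*$. Outside the three events, every answer in the final run differs from $D\psi$ by at most
$$\tau/8+\tau/2+\varepsilon/8+\tau/4\le\tau .$$

Consider the oracle that returns the rounded value of $\Lambda\psi$ when it is within $\tau$ of $D\psi$, and returns $D\psi$ otherwise. It is a valid $\mathrm{STAT}(\tau)$ oracle for $D$. The pair $(\Lambda,D)$ is independent of the fresh coins of $\mathcal A$, so $\mathcal A$ fails against this oracle with probability at most $\delta_0$. Outside the three events, that run equals the final run of Algorithm 1. The total failure probability is at most $\delta_0+6\delta$. $\square$

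### A.3 Proof of Theorem 4.4

**Part (a).** Put $\beta=\alpha/2$. For a unit vector $\mathbf u$, let $Z=\langle\mathbf u,\mathbf x\rangle$. Under $U$, the density of $Z$ converges to the standard normal density, uniformly on compact sets, as $d\to\infty$. Its even moments are at most the Gaussian ones.

For $\xi\ge1$, let $Q_{\mathbf u}$ be $U$ conditioned on $Z\in[\xi,\xi+1]$. Let $p$ be the polynomial of degree at most $t$ defined by
$$\mathbb E_U\big[p(Z)Z^j\,\mathbf 1\{|Z|\le1\}\big]=\mathbb E_{Q_{\mathbf u}}Z^j-\mathbb E_UZ^j,\qquad 0\le j\le t .$$
The matrix of this system converges to a positive definite Gram matrix. Hence $\sup_{[-1,1]}|p|\le C_t\xi^t$ for large $d$, where $C_t$ depends only on $t$. Choose $\xi=(2C_t\beta)^{-1/t}$, which is at least $1$ when $\alpha_t$ is small. Let $P_{\mathbf u}$ have density
$$1-\frac\beta{1-\beta}\,p(Z)\,\mathbf 1\{|Z|\le1\}$$
with respect to $U$. This density integrates to $1$ and lies in $[0,2]$, so $P_{\mathbf u}$ belongs to the quadratic task.

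By construction, the first $t$ moments of $Z$ under $D_{\mathbf u}=(1-\beta)P_{\mathbf u}+\beta Q_{\mathbf u}$ equal those under $U$. By symmetry and the first moment identity, $P_{\mathbf u}$ has mean $\mathbf w^*=-\Delta\mathbf u$, where $\Delta\ge\beta\xi$ does not depend on $\mathbf u$. Choose $c_t$ so that $c_t\alpha^{1-1/t}\le\beta\xi/2$.

Write the density of $D_{\mathbf u}$ as $1+\gamma(Z)$. For large $d$, we have $\mathbb E_U\gamma^2\le K_0$ for a constant $K_0=K_0(t,\alpha)$. By the Funk–Hecke formula, the operator with kernel $\gamma(\langle\mathbf u,\mathbf x\rangle)$ acts on the space $\mathcal H_j$ of degree-$j$ spherical harmonics as a scalar $\gamma_j$, and
$$\sum_j\gamma_j^2\dim\mathcal H_j=\mathbb E_U\gamma^2 .$$
Moment matching gives $\gamma_j=0$ for $j\le t$. The dimensions are nondecreasing in $j$. Also $\dim\mathcal H_{t+1}\ge\binom d{t+1}$, since multilinear monomials are harmonic. Thus, for uniform $\mathbf u$ and every query $\psi$,
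$$\mathbb E_{\mathbf u}(D_{\mathbf u}\psi-U\psi)^2\le K_0\Big/\binom d{t+1}.\tag{4}$$

Suppose that $BR<d^{t/5}$. For large $d$, Theorem 4.1 applies with $\eta=\beta$ and $\delta=1/6$. It gives a $\beta$-robust SQ algorithm that succeeds with probability at least $1/2$ using $q$ queries to $\mathrm{VSTAT}(N)$, where
$$qN^2\le C\alpha^{-4}RB^4\log^3(2B)\le C\alpha^{-4}d^t .$$

Let the oracle answer $U\psi$ when this is within $1/N$ of $D_{\mathbf u}\psi$, and answer $D_{\mathbf u}\psi$ otherwise. Compare with the run in which all answers are $U\psi$, which is independent of $\mathbf u$. By (4), Chebyshev's inequality and a union bound, the two runs differ with probability at most $qN^2K_0/\binom d{t+1}=o(1)$.

Any fixed output is within $\Delta/2$ of $-\Delta\mathbf u$ only for $\mathbf u$ in a set of diameter at most $1$. Such a set has measure $o(1)$ on the unit sphere. The success probability is therefore $o(1)$, a contradiction.

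**Part (b).** By Theorem 4.2 with $\delta=1/20$, it suffices to give a deterministic $\alpha$-robust SQ algorithm whose $q$ and $1/\tau$ are polynomial in $(d\Gamma/(\alpha\sigma))^tL_F/\lambda$. Rescale the loss so that $\sigma=1$. Fix $\mathbf w\in\mathcal W$, and let $\mathbf g(x)=\nabla f(\mathbf w;x)$ and $D=(1-\alpha)P+\alpha Q$. We first estimate $\nabla F(\mathbf w)$.

Maintain weights $\kappa:\mathcal X\to[0,1]$, initially equal to $1$, subject to the invariant
$$(1-\alpha)P(1-\kappa)\le\alpha Q(1-\kappa).\tag{5}$$
Then $D\kappa\ge1-2\alpha$. Let $D_\kappa$ be $D$ reweighted by $\kappa$ and normalized. Both $P$ and $D_\kappa$ dominate the measure $(1-\alpha)\kappa\cdot P$, whose mass is at least $1-2\alpha$. Their total variation distance is therefore at most $2\alpha$.

Query the product of $\kappa$ with every monomial of degree at most $t$ in $\mathbf g/\Gamma$, rescaled to $[0,1]$. Use tolerance $\tau=(\alpha/(d\Gamma))^{Ct}$. These at most $(d+1)^t$ queries give:

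* a vector $\hat{\mathbf g}$ with $\|\hat{\mathbf g}\|_2\le\Gamma$ and $\|\hat{\mathbf g}-\mathbb E_{D_\kappa}\mathbf g\|_2\le\alpha$;
* estimates of $V(\mathbf v)=\mathbb E_{D_\kappa}\langle\mathbf v,\mathbf g-\hat{\mathbf g}\rangle^t$ with error at most $1$, for all unit vectors $\mathbf v$.

Let $M^t=\max_{\mathbf v}V(\mathbf v)$ and $e=\|\hat{\mathbf g}-\nabla F(\mathbf w)\|_2$. Couple $P$ and $D_\kappa$ so that they differ with probability at most $2\alpha$. Hölder's inequality in the direction of $\hat{\mathbf g}-\nabla F(\mathbf w)$ gives
$$e-\alpha\le(2\alpha)^{1-1/t}(M+1)+2\alpha e.\tag{6}$$

If all estimates of $V$ are at most $4^t+1$, return $\hat{\mathbf g}$. In this case $M\le5$, and (6) gives $e\le14\alpha^{1-1/t}$.

Otherwise, let $\mathbf v$ maximize the estimate and put $y(x)=\langle\mathbf v,\mathbf g(x)-\hat{\mathbf g}\rangle^t$. Replace $\kappa$ by $\kappa\cdot(1-y/(2\Gamma)^t)$. In this case $M\ge4$ and $V(\mathbf v)\ge M^t-2\ge\frac78M^t$. Since $\alpha\le1/200$, inequality (6) gives $e\le0.14M$. For the weights before the update,
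$$P(\kappa y)\le(1+e)^t\le(0.39M)^t\le0.16M^t,\qquad D(\kappa y)\ge0.86M^t .$$
The update thus removes more mass from $\alpha Q$ than from $(1-\alpha)P$, so (5) is preserved. It removes total mass at least $(2\Gamma)^{-t}$, so there are at most $(2\Gamma)^t$ updates.

Finally, run projected gradient descent, $\mathbf w\leftarrow\Pi_{\mathcal W}(\mathbf w-\hat{\mathbf g}/L_F)$. The step with the exact gradient is a $(1-\lambda/L_F)$-contraction with fixed point $\mathbf w^*$. Strong convexity and the gradient bound imply that $\mathcal W$ has diameter at most $2\Gamma/\lambda$. After $T$ steps,
$$\|\mathbf w^T-\mathbf w^*\|_2\le\Big(1-\frac\lambda{L_F}\Big)^T\frac{2\Gamma}\lambda+\frac{14\alpha^{1-1/t}}\lambda .$$
Taking $T=\lceil(L_F/\lambda)\log(2\Gamma/\alpha)\rceil$ gives the claimed error, and the bounds on $q$ and $1/\tau$ follow. $\square$
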